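# Minimax bounds for multivariate L-moments of heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate L-moments are the Legendre coefficients of the monotone transport from the uniform distribution on $[0;1]^d$ onto a distribution of interest. We study their estimation from $n$ observations under a bound on the moment of order $q\in(1;\infty)$. Let $\kappa=\frac d2+\frac1{q-1}$. For $d\ge3$, every estimator of the L-moment matrix of degree 2 has worst-case error at least of order $(n\log n)^{-1/\kappa}$. In particular, a variance bound does not give the rate $n^{-1/2}$ in dimension three, and no finite moment bound gives it in dimension four. For $d\ge4$, the plug-in estimator of any fixed L-moment attains $n^{-1/\kappa}$ up to logarithms, provided that $q>d$ or that all coordinates but one are bounded. No regularity of the distribution is assumed.

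**Contents**

1. Motivations and notations
2. A lower bound for the L-moments of degree 2
3. Influence function of an L-moment
4. Estimation of L-moments

Appendix A. Proof of Proposition 4

## 1 Motivations and notations

The L-moments of a real random variable with quantile function $Q$ are the integrals $\int_0^1Q L_r$, where $L_r$ is the shifted Legendre polynomial of degree $r-1$. Much of their appeal for heavy-tailed data comes from a result of Hosking [9]: finite variance suffices to estimate each of them at the rate $n^{-1/2}$. The L-comoments of Serfling and Xiao [20] keep this property in every dimension, but do not determine the distribution.

Decurninge [4] proposed a multivariate extension which does determine it. Let $\Omega=[0;1]^d$, and let $\nu$ be a distribution on $\mathbb R^d$ with finite expectation. By McCann's theorem [15], there is a unique gradient of a convex function, $Q=\nabla\varphi$, which transports the uniform distribution on $\Omega$ onto $\nu$. The L-moment of index $\alpha=(i_1,\dots,i_d)$ is
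$$\lambda_\alpha(\nu)=\int_\Omega\nabla\varphi(x)L_\alpha(x)\,dx,\qquad L_\alpha(x)=\prod_{j=1}^dL_{i_j}(x_j).$$
According to [4], $\lambda_\alpha(\nu_n)\to\lambda_\alpha(\nu)$ almost surely, where $\nu_n$ is the empirical measure of $n$ independent observations. No rate is given there. We ask how far this consistency can be strengthened, and in particular whether Hosking's rate survives.

For $1<q<\infty$, let $\mathcal P_q$ be the set of distributions with $\mathbb E\|X\|^q\le1$. Let $\mathcal P_q^\circ$ be the subset in which $|X_j|\le1$ for $j\ge2$, so that only one coordinate may have a heavy tail. We put
$$\mathcal Q_q=\begin{cases}\mathcal P_q&\text{if }q>d,\\ \mathcal P_q^\circ&\text{if }q\le d,\end{cases}\qquad\qquad\kappa=\frac d2+\frac1{q-1}.$$
We prove the following.

- For $d\ge3$, an off-diagonal L-moment of degree 2 cannot be estimated faster than $(n\log n)^{-1/\kappa}$ uniformly over $\mathcal P_q^\circ$, hence over $\mathcal P_q$ (Theorem 1). In dimension three, this is $(n\log n)^{-2/5}$ under a variance bound, and a uniform rate $n^{-1/2}$ requires at least three moments.
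- For $d\ge4$, the plug-in estimator attains $n^{-1/\kappa}$ over $\mathcal Q_q$, up to logarithms, for every $\alpha$ (Theorem 2). For $d=2,3$ we obtain only a weaker upper bound, with $2+\frac1{q-1}$ in place of $\kappa$.

Thus, for $d\ge4$, an accuracy $\delta$ over $\mathcal Q_q$ costs about $\delta^{-d/2}\cdot\delta^{-1/(q-1)}$ observations. The price of the dimension and the price of the tail multiply.

The closest earlier results concern regular targets. González-Sanz, Mordant and Sheng [7] obtain the rate $n^{-\min(1/2,2/d)}$, up to logarithms, for a smooth and strongly convex potential in $L^1$. Kono [10] treats smooth integrals of the transport between smooth positive densities on smooth bounded domains. He represents the influence function by an elliptic equation, as we do, and proves central limit theorems for $d\le3$. Sadhu, Goldfeld and Kato [19] treat targets with a fixed finite support.

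For arbitrary targets, there are the stability estimates of Delalande and Mérigot [5] and the recent sharp estimates of [11, 17, 18]. These are at best linear in a Wasserstein distance, so they cannot give more than $n^{-1/d}$ for a target with a density.

Lower bounds are known for the transport cost, which corresponds to the trace of the L-moment matrix of degree 2. Niles-Weed and Rigollet [16] derived such bounds from a discrete estimation problem, and Manole and Niles-Weed [14] obtained $(n\log n)^{-2/d}$ for the quadratic cost. Staudt and Hundrieser [21] showed that the rates known for the empirical cost on compact sets persist under a sufficiently high finite moment. Theorem 1 shows that L-moments behave differently, since $1/\kappa<2/d$ for every finite $q$. We also reduce from a discrete problem, but the difficulty sits in a thin layer along one face of the cube.

Let us fix some notation. The constants $c,C>0$ depend only on $d$, $q$ and $\alpha$, and $|A|$ is the volume of a set $A$. Potentials are normalized by $\int_\Omega\varphi=0$. The support function of $\Omega$ is $h(y)=\sum_j(y_j)_+$.

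We will use the continuity of $\lambda_\alpha$ for the distance $W_1$. Indeed, along a convergent sequence of targets the potentials are convex and bounded in $W^{1,1}$, so their gradients converge almost everywhere along subsequences. The uniqueness in [15] identifies the limit, and Scheffé's lemma gives convergence in $L^1$.

## 2 A lower bound for the L-moments of degree 2

In this section $d\ge3$. We consider the first coordinate of $\lambda_{(1,2,1,\dots,1)}$,
$$\theta(\nu)=\int_\Omega\partial_1\varphi(x)\,(2x_2-1)\,dx .$$

### 2.1 An L-moment that counts outliers

Let $z_1,\dots,z_m$ be the $m=N^{d-2}$ points of the grid $\{0,\frac1N,\dots,\frac{N-1}N\}^{d-2}$. Let $\mathcal D_m$ be the set of probability vectors $\pi=(\pi_1,\dots,\pi_m)$ whose nonzero entries are at least $1/m$, and let $S(\pi)$ be the number of these entries. For $0<p\le\frac12$, $R\ge1$ and $H=pR$, define
$$\nu_\pi=\frac{1-p}m\sum_{j=1}^m\delta_{(0,0,z_j)}+p\sum_{j=1}^m\pi_j\,\delta_{(-R,-H,z_j)} .$$
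An outlier is the image of a thin slab along the face $x_1=0$, with a slightly tilted roof. The weight $2x_2-1$ detects the tilt but not the thickness. As a result, $\theta$ counts the distinct outliers almost regardless of their masses.

**Proposition 1.** *If $N^2H\le1$ and $\pi\in\mathcal D_m$, then*
$$\left|\frac{6\,\theta(\nu_\pi)}H-\frac{S(\pi)}m\right|\le2p+4(d-1)N\sqrt H .$$

*Proof.* Write $x=(x_1,x_2,z)$. Since $\nu_\pi$ has finite support, its potential has the form
$$\varphi(x)=\max\{\chi(z),\ \chi'(z)-Rx_1-Hx_2\},$$
where $\chi(z)=\max_j(z\cdot z_j+a_j)$ and $\chi'(z)=\max_{j:\pi_j>0}(z\cdot z_j+a_j')$. Let $B_j=\{\nabla\chi=z_j\}$ and $B_j'=\{\nabla\chi'=z_j\}$, as subsets of $[0;1]^{d-2}$. We ignore null sets.

The cell of the atom $(0,0,z_j)$ projects into $B_j$, so $|B_j|\ge(1-p)/m$. The $B_j$ form a partition. Hence, for every set of indices $I$,
$$\Big|\sum_{j\in I}|B_j|-\frac{\#I}m\Big|\le p. \tag{2.1}$$

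Put $s=(\chi'-\chi)/H$. The outliers are the images of the points with $x_1<p(s(z)-x_2)$. Therefore
$$\int_{B_j'}\mu(s(z))\,dz=\pi_j,\qquad\theta(\nu_\pi)=H\int\Theta(s(z))\,dz, \tag{2.2}$$
where, with $G_s(u)=\min\{1/p,(s-u)_+\}$,
$$\mu(s)=\int_0^1G_s(u)\,du,\qquad\Theta(s)=\int_0^1(1-2u)G_s(u)\,du=-\int_0^1u(1-u)G_s'(u)\,du .$$
The function $\mu$ is nondecreasing, $0\le\Theta\le\frac16$, and both vanish for $s\le0$. For $1\le s\le1/p$ we have $\mu(s)=s-\frac12$ and $\Theta(s)=\frac16$.

Let $A=1/(N\sqrt H)$, which lies in $[1;1/p]$, and let
$$Z=\{s>A\}\cup\{0<s\le A,\ \nabla\chi\ne\nabla\chi'\}.$$
The first set has volume at most $2/A$, because $\int\mu(s(z))\,dz=1$. On a line parallel to a coordinate axis, $s$ has at most $2N$ affine pieces, and each nonzero slope is at least $1/(NH)$ in absolute value. A piece with nonzero slope thus meets $\{0<s\le A\}$ in length at most $ANH$. It follows that
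$$|Z|\le\frac2A+2(d-2)AN^2H=2(d-1)N\sqrt H=:\zeta .$$

If $\pi_j=0$, then $s\le0$ on $B_j\setminus Z$. With (2.1) and (2.2), this gives $6\theta/H\le S(\pi)/m+p+\zeta$.

If $\pi_j>0$, put $s_j=(a_j'-a_j)/H$. Then $s\ge s_j$ on $B_j$ and $s\le s_j$ on $B_j'$. Let $I$ be the set of such $j$ with $s_j<1$. For $j\in I$ we have $\mu(s)\le\frac12$ on $B_j'$, so $|B_j'\cap\{s>0\}|\ge2/m$ by (2.2). These sets are disjoint, and $B_j'\cap\{s>0\}\subset B_j\cup Z$. Hence
$$\frac{2\,\#I}m\le\frac{\#I}m+p+\zeta .$$
For the other $j$ in the support, $\Theta(s)=\frac16$ on $B_j\setminus Z$. Consequently
$$\frac{6\theta}H\ge\frac{S(\pi)-\#I}m-p-\zeta\ge\frac{S(\pi)}m-2p-2\zeta.\qquad\square$$

### 2.2 The minimax lower bound

We use a result of Valiant and Valiant [22], in the form proved by Wu and Yang [23, Theorem 2 and Section 5]. There is $c_0>0$ such that, for large $m$, no estimator based on at most $c_0m/\log m$ draws from $\pi$ satisfies $\mathbb P(|\hat S-S(\pi)|\ge m/4)\le0.1$ for all $\pi\in\mathcal D_m$.

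**Theorem 1.** *Let $d\ge3$ and $1<q<\infty$. For all large $n$, every estimator $\hat\theta$ based on $n$ independent observations satisfies*
$$\sup_{\nu\in\mathcal P_q^\circ}\mathbb E|\hat\theta-\theta(\nu)|\ge c\,(n\log n)^{-1/\kappa}.$$

*Proof.* For a small constant $c_1$, take
$$H=c_1(n\log n)^{-1/\kappa},\qquad p=H^{q/(q-1)},\qquad R=p^{-1/q},\qquad N=\Big\lfloor\frac1{50d\sqrt H}\Big\rfloor .$$
Then $H=pR$, and the bound in Proposition 1 is at most $0.1$ for large $n$. If $X\sim\nu_\pi$, then $(\mathbb E\|X\|^q)^{1/q}\le\sqrt{d-2}+2\le d$. So the law of $X/d$ lies in $\mathcal P_q^\circ$, and its L-moment is $\theta(\nu_\pi)/d$. Since $\kappa=\frac q{q-1}+\frac{d-2}2$, we have for large $n$
$$np=\frac{c_1^\kappa H^{-(d-2)/2}}{\log n}\le Cc_1^\kappa\frac m{\log m}.$$
We fix $c_1$ so that $\lceil40np\rceil\le c_0m/\log m$.

Suppose that $\hat\theta$ has risk at most $H/(2400d)$ over $\mathcal P_q^\circ$. Simulating $n$ copies of $X/d$ takes a binomial number of draws from $\pi$, with mean $np$. Hence $\lceil40np\rceil$ draws suffice, except with probability $1/40$. By Markov's inequality and Proposition 1, the statistic $6md\,\hat\theta/H$ is then within $m/5$ of $S(\pi)$, except with total probability $1/20$.

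Replace this statistic by its conditional median given the draws from $\pi$, and round to an integer. This removes the auxiliary randomness and at most doubles the probability of failure. The resulting estimator contradicts the quoted result. $\square$

## 3 Influence function of an L-moment

From now on $d\ge2$. We show that the influence function of an L-moment agrees with a difference of convex functions outside a small set. Smoothness will serve only to justify the computations, and no constant will depend on it.

### 3.1 Regular distributions

Let $R\ge2$. Put $Y=[-R;R]^d$ if $q>d$, and $Y=[-R;R]\times[-2;2]^{d-1}$ otherwise. We write $Y=\prod_j[-R_j;R_j]$. For a distribution on $Y$ with $q$-th moment at most $2\cdot3^q$,
$$\|\varphi\|_\infty\le C. \tag{3.1}$$
For $q>d$ this is Morrey's inequality, as in [5]. Otherwise $|\partial_j\varphi|\le2$ for $j\ge2$, and $\int|\partial_1\varphi|\,dx_1\le C$ on some line. The shape of $Y$ matters only through (3.1) and $Y\subset[-R;R]^d$, so all faces play the same role below.

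A function on $\mathbb R^d$ is *invariant* if it is unchanged by the reflections in the faces of $Y$. It then lives on the torus with periods $4R_j$. Integrals over this torus are divided by $2^d$, so that they equal integrals over $Y$ when the integrand is an invariant function.

Let $\psi_0(y)=\sum_j(y_j+R_j)^2/(4R_j)$, and let $\mathcal C$ be the set of convex functions $u$ on $\mathbb R^d$ such that $u-\psi_0$ is invariant. Restriction to $Y$ identifies $\mathcal C$ with the continuous convex functions on $Y$ whose gradient lies in $\Omega$. Indeed, this condition says that the normal derivative of the extension jumps upwards across each face.

For $u\in\mathcal C$, the Monge–Ampère measure $\mathrm{MA}(u)=\det\nabla^2u$ has mass one. Let $P=\{y_1=-R_1\}$, and let $\mathrm{MA}'(u)$ be the Monge–Ampère measure of $u|_P$, likewise normalized to mass one.

**Definition 1.** A distribution $\nu$ on $Y$ is *regular* if its $q$-th moment is at most $3^q$ and its density, also written $\nu$, extends to a smooth positive invariant function.

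For such a density there is a smooth $\psi\in\mathcal C$, unique up to a constant, with $\nabla^2\psi>0$ and $\det\nabla^2\psi=\nu$. This is the solvability of the Monge–Ampère equation with smooth positive periodic data [12]. Invariance follows from uniqueness, and smooth dependence on $\nu$ follows from the implicit function theorem.

The map $\nabla\psi$ sends $Y$ onto $\Omega$, and $P\cap Y$ onto the face $F=\Omega\cap\{x_1=0\}$. We fix the constant so that the Legendre transform of $\psi$ equals $\varphi$ on $\Omega$. Then $|\psi-h|\le C$ on $Y$ by (3.1), and
$$D(x,y)=\varphi(x)+\psi(y)-x\cdot y\ge0,$$
with equality for $x=\nabla\psi(y)$.

The linearized operator and its energy are
$$\mathcal Lu=\operatorname{div}\big(\operatorname{cof}(\nabla^2\psi)\nabla u\big),\qquad\mathcal E(u,v)=\int\operatorname{cof}(\nabla^2\psi)\nabla u\cdot\nabla v .$$
The cofactor matrix is divergence free. Hence $\mathcal Lu\ge0$ for $u\in\mathcal C$, and $\mathcal L\psi=d\cdot\nu$.

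### 3.2 Size of the influence function

Let $b:F\to[0;1]$ and $g:\Omega\to[-1;1]$ be Lipschitz, with $\int_Fb=\int_\Omega g$. Put
$$\ell_{b,g}(\nu)=\int_Fb\,\varphi-\int_\Omega g\,\varphi .$$
Integrate by parts in the definition of $\lambda_\alpha$, and split $L_\alpha$ on each face into its positive and negative parts. Each coordinate of $\lambda_\alpha$ becomes a fixed linear combination of such functionals and of their analogues for the other faces. In each of them, either $g$ is constant or $b=0$. The constants of this section do not depend on $b$ or $g$.

We also write $b$ and $g$ for the invariant extensions of $b\circ\nabla\psi$ and $g\circ\nabla\psi$. Let $w$ be the invariant solution of
$$\mathcal E(w,u)=\int ug\,d\nu-\int_Pub\,d\mathrm{MA}'(\psi)\quad\text{for all periodic Lipschitz }u, \tag{3.2}$$
normalized to have median $0$ under $\nu$. Since $\partial_{1j}\psi=0$ on $P$ for $j\ge2$, this is the Neumann problem $\mathcal Lw=-g\nu$ off $P$, with one-sided derivatives $\partial_1w=\pm b$ on $P$. By Schauder theory, $w$ is $C^2$ off $P$ and $C^1$ up to each side of $P$.

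Along a segment $\nu_s=(1-s)\nu_0+s\nu_1$ of regular distributions, we have $\mathcal L\dot\psi=\nu_1-\nu_0$ and $\dot\varphi\circ\nabla\psi=-\dot\psi$. Hence
$$\frac d{ds}\ell_{b,g}(\nu_s)=\mathcal E(w,\dot\psi)=-\int w\,d(\nu_1-\nu_0), \tag{3.3}$$
where $w$ is computed at $\nu_s$. So $-w$ is the influence function, up to a constant. We bound it by comparison with an auxiliary Monge–Ampère equation, an idea taken from Guo, Phong and Sturm [8].

**Lemma 1.** *For regular $\nu$, we have $-C-\|y\|_1\le w(y)\le C$ on $Y$.*

*Proof.* We first show that an invariant Lipschitz function $u$ with $\mathcal Lu\ge-\nu$ and $\nu(u>0)\le\frac12$ satisfies $u\le C$.

Take a smooth invariant $\chi$ with $\mathbf 1_{u\ge1}\le\chi\le\mathbf 1_{u>0}$, and put $\rho=1+\chi-\int\chi\,d\nu\in[\frac12;2]$. Let $\tilde\psi$ correspond to the distribution $\rho\nu$. By (3.1), $|\tilde\psi-\psi|\le C$. On $\{u>1\}$ we have $\rho\ge\frac32$, and the arithmetic-geometric mean inequality gives
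$$\mathcal L(\tilde\psi-\psi)\ge d\,(\rho^{1/d}-1)\,\nu\ge(\log\rho)\,\nu\ge\nu/3 .$$
Thus $u+3(\tilde\psi-\psi)$ is a subsolution on $\{u>1\}$, which is a proper open subset of the torus. The maximum principle gives $u\le C$.

Taking $u=w$ proves the upper bound. Next let $\psi_c$ be the invariant extension of $D(x_c,\cdot)|_Y$, where $x_c$ is the center of $\Omega$. Then $0\le\psi_c\le C+\frac12\|y\|_1$ on $Y$, and its inward normal derivative is $-\frac12$ on every face. All kinks of $w+2\psi_c$ are therefore concave, and $\mathcal L(w+2\psi_c)\le(2d+1)\nu$. Taking $u=-(w+2\psi_c)/(2d+1)$ proves the lower bound. $\square$

**Proposition 2.** *For $\nu,\nu'\in\mathcal Q_q$,*
$$\|\lambda_\alpha(\nu)-\lambda_\alpha(\nu')\|\le C\int(1+\|y\|)\,d|\nu-\nu'| .$$

*Proof.* For regular distributions this follows from (3.3) and Lemma 1. In general, first *truncate* both distributions by moving their mass outside $[-R/2;R/2]^d$ to the origin. This preserves $\mathcal Q_q$ and does not increase the right-hand side. Then *regularize* them: convolve with a smooth kernel of radius $\tau$, and mix with the uniform distribution on $Y$ with weight $\tau$. The results are regular for small $\tau$. Let $\tau\to0$, then $R\to\infty$. $\square$

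### 3.3 Contact sets

The next lemma rests on integrations by parts that are classical in pluripotential theory [2].

**Lemma 2.** *Let $f,u\in\mathcal C$, and put $v=f-\psi$, $\eta=\psi-u$ and $\xi=\mathrm{MA}(f)-\nu$. Then*
$$\Big|\int\eta\,d\xi\Big|\le2d\,\|v\|_\infty,\qquad\int\eta\,d\xi\ge-\mathcal E(v,\eta)+(d-1)\int v\,d\xi .$$
*The first inequality also holds on $P$, with $\mathrm{MA}'(f)-\mathrm{MA}'(\psi)$ in place of $\xi$.*

*Proof.* All terms are continuous under mollification, so we assume that $f$ and $u$ are smooth. Let $[u_0;u_1,\dots,u_d]$ be the integral of $u_0$ times the mixed discriminant of $\nabla^2u_1,\dots,\nabla^2u_d$. If $u_0$ and $u_1$ are periodic, it equals $-\int A\nabla u_0\cdot\nabla u_1$, where $A$ is a symmetric matrix depending on $u_2,\dots,u_d$. This matrix is nonnegative when these functions are convex. Hence $u_0$ and $u_1$ may be exchanged, and $[v;v,u_2,\dots,u_d]\le0$ for $u_2,\dots,u_d\in\mathcal C$. Moreover, the mixed discriminant of elements of $\mathcal C$ is a probability density.

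Put $f_s=\psi+sv$ and $I(s)=\int\eta\det\nabla^2f_s$. Below, dots stand for copies of $f_s$. The identity $I'(s)=d\,[v;\eta,\dots]$ gives the first inequality, and the same argument applies on $P$. Furthermore $I'(0)=-\mathcal E(v,\eta)$, and
$$\frac{(1-s)I''(s)}{d(d-1)}=(1-s)[v;v,\eta,\dots]\ge(1-s)[v;v,\psi,\dots]\ge[v;v,f_s,\dots].$$
We integrate in $s$ and use $d\int_0^1[v;v,f_s,\dots]\,ds=\int v\,d\xi$. $\square$

By Lemma 1, $\|w\|_\infty\le W:=C_0R$ for some $C_0\ge1$. For $0<t\le\frac12$, let $f_t$ be the convex envelope of $\psi+tw$ on $\mathbb R^d$, and let
$$Z_t=\{f_t<\psi+tw\}.$$
The reflections change $\psi+tw$ only by affine functions, so $f_t\in\mathcal C$. Also $|f_t-\psi|\le tW$. Outside $Z_t$ we have $w=(f_t-\psi)/t$.

For $0<H\le\frac12$, let $E_H$ be the set of $y\in Y$ such that $\{x\in F:D(x,y)\le H\}$ meets both $\operatorname{supp}b$ and $\operatorname{supp}(1-b)$. The first estimate below is an Aleksandrov–Bakelman–Pucci argument, in the spirit of the second derivative estimates of Lin [13]. The second one shows that $Z_t$ concentrates near the part of $F$ where $b$ passes from $0$ to $1$.

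**Proposition 3.** *For regular $\nu$, we have $\nu(Z_t)\le3t$ and $\nu(Z_t\setminus E_H)\le Ct^2W/H$.*

*Proof.* Write $f=f_t$. Almost every slope supports $f$ at a single point, which lies outside $Z_t$. So $\mathrm{MA}(f)$ is carried by the contact set $Z_t^c$.

At a contact point off $P$, the matrix $\nabla^2(\psi+tw)$ is nonnegative. Its determinant is therefore at most $(1-tg/d)^d\nu\le(1-tg+t^2)\nu$. At a contact point of $P$, a subgradient of $f$ has first coordinate in $[-tb;tb]$, and its other coordinates form a subgradient of $f|_P$. By the area formula and Fubini's theorem, every continuous invariant $\eta\ge0$ satisfies
$$\int\eta\,d\mathrm{MA}(f)\le\int_{Z_t^c}\eta\,(1-tg+t^2)\,d\nu+t\int_P\eta b\,d\mathrm{MA}'(f). \tag{3.4}$$
Taking $\eta=1$ gives $\nu(Z_t)\le3t$. It also follows that the positive part of $\xi=\mathrm{MA}(f)-\nu$ has mass at most $3t$, so $|\xi|$ has mass at most $6t$.

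Now let $A$ be one of the two supports, and let $\eta$ be the invariant function given on $Y$ by
$$\eta(y)=\min\Big\{1,\ \inf_{x\in A}D(x,y)\Big\}.$$
On $Y$, the function $\psi-\eta$ is the maximum of $\psi-1$ and of affine functions with slopes in $\Omega$. Hence $\psi-\eta\in\mathcal C$ and $\mathcal L\eta\le d\cdot\nu$.

Write $v=f-\psi=tw-e$, where $0\le e\le2tW\mathbf 1_{Z_t}$. Then $\mathcal E(e,\eta)\ge-d\int e\,d\nu\ge-Ct^2W$. The second inequality of Lemma 2 and (3.2) yield
$$\int\eta\,d\mathrm{MA}(f)\ge\int\eta\,(1-tg)\,d\nu+t\int_P\eta b\,d\mathrm{MA}'(\psi)-Ct^2W .$$
Comparing with (3.4), we get
$$\frac12\int_{Z_t}\eta\,d\nu\le Ct^2W+t\int_P\eta b\,d\big(\mathrm{MA}'(f)-\mathrm{MA}'(\psi)\big).$$
On $P$ we have $\eta b=0$ if $A=\operatorname{supp}b$, and $\eta b=\eta$ if $A=\operatorname{supp}(1-b)$. By the first inequality of Lemma 2, the last term is at most $Ct^2W$ in both cases. Outside $E_H$, one of the two functions $\eta$ exceeds $H$. Markov's inequality concludes the proof. $\square$

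## 4 Estimation of L-moments

We put
$$\gamma=\frac2{\max(d,4)},\qquad\bar\kappa=\frac1\gamma+\frac1{q-1},$$
so that $\bar\kappa=\kappa$ when $d\ge4$.

### 4.1 Covering by cells

For $u\in\mathcal C$, define $\bar u(y)=\min_{z\in Y}\{u(z)+h(y-z)\}$ on $\mathbb R^d$. This is the largest convex extension of $u|_Y$ with gradient in $\Omega$. The map $u\mapsto\bar u$ does not increase uniform distances, and $\bar\psi(y)=\max_{x\in\Omega}\{x\cdot y-\varphi(x)\}$.

The *double* of a parallelepiped is its dilation by a factor 2 about its center. We use the following form of Dudley's theorem [6]. If a convex function is within $CH$ of an affine function on the double of a parallelepiped, and $0<\delta\le CH$, then on the parallelepiped it is within $\delta$ of the maximum of $C'(H/\delta)^{d/2}$ of its tangent affine functions.

**Definition 2.** An *$H$-cell* is a parallelepiped on whose double $\bar\psi$ is within $H$ of an affine function. We write $N_H(b)$ for the least number of $H$-cells that cover $E_H$.

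For a general $b$, the set $E_H$ may contain the whole boundary layer, which would need too many cells. We therefore slice $b$ along its level sets:
$$b=\frac1J\sum_{j=1}^Jb_j,\qquad b_j=\min\{1,(Jb-j+1)_+\}. \tag{4.1}$$

**Proposition 4.** *Let $\nu$ be regular, and let $b$ have Lipschitz constant at most $C$. If $0<H\le\frac12$ and $J\ge\sqrt{R/H}$, then*
$$\frac1J\sum_{j=1}^JN_H(b_j)\le CH^{1-d/2}\log^d(R/H).$$

The proof is given in Appendix A.

### 4.2 A deterministic inequality

**Definition 3.** A *test* is a set $\{\pm p_1\pm\dots\pm p_r>0\}$, where $r\le6$ and each $p_i$ is a maximum of affine functions. A set has *complexity* $k$ if it is given by a formula of unions and intersections of tests and their complements, in which at most $k$ affine functions occur, counted with repetition. Two distributions $\nu_0,\nu_1$ are *$\varepsilon$-close* if
$$|\nu_1(S)-\nu_0(S)|\le\sqrt{k\varepsilon\,(\nu_0+\nu_1)(S)}$$
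for every $k\ge1$ and every set $S$ of complexity $k$.

**Proposition 5.** *Let $0<\varepsilon\le\frac12$ and $\Lambda=\log(1/\varepsilon)$. If $\nu_0,\nu_1\in\mathcal Q_q$ are $\varepsilon$-close, then*
$$\|\lambda_\alpha(\nu_1)-\lambda_\alpha(\nu_0)\|\le C\varepsilon^{1/\bar\kappa}\Lambda^{11/2}.$$

*Proof.* **Step 1: reduction to regular distributions.** Take $R=2\varepsilon^{-\gamma/(q-1+\gamma)}\le2/\varepsilon$. Both $R^{1-q}$ and $(R\varepsilon)^\gamma$ are then of order $\varepsilon^{1/\bar\kappa}$.

By Proposition 2, truncation changes each L-moment by at most $CR^{1-q}$. The truncated distributions are $C\varepsilon$-close, because taking a preimage under truncation adds a constant to the complexity. Regularization preserves closeness, by translation invariance of the complexity and Jensen's inequality. We may thus assume that $\nu_0$ and $\nu_1$ are regular and $C\varepsilon$-close.

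Fix $0<s<1$, and put $\nu=\nu_s$ and $\underline s=\min(s,1-s)$. We have $\nu_0+\nu_1\le\nu/\underline s$. Interpolating between closeness and the trivial bound gives, for $S$ of complexity $k$,
$$|\nu_1(S)-\nu_0(S)|\le C\underline s^{\,\gamma-1}\nu(S)^{1-\gamma}(k\varepsilon)^\gamma. \tag{4.2}$$
In Steps 2 to 4 we prove that, for every pair $(b,g)$,
$$\Big|\int w\,d(\nu_1-\nu_0)\Big|\le C\underline s^{\,\gamma-1}\Lambda^3(R\varepsilon B)^\gamma,\qquad B=\Lambda^d+\sum_HN_H(b)H^{d/2-1}, \tag{4.3}$$
where $H$ runs over the powers of two in $[\varepsilon^4;\frac12]$.

**Step 2: decomposition of $w$.** Let $t$ run over the same powers of two. Put
$$Y_t=Y\cap[-1/t;1/t]^d,\qquad w_t=\mathbf 1_{Y_t}\frac{f_t-\psi}t,\qquad w_1=0,\qquad\Delta_t=w_t-w_{2t}.$$
Let $t_0$ be the smallest value of $t$. Then $Y_{t_0}=Y$, so $w-\sum_t\Delta_t=w-w_{t_0}$ vanishes outside $Z_{t_0}$. This function is bounded by $2W$. By Proposition 3, it contributes at most $2W\min(2,3t_0/\underline s)\le C\varepsilon\,\underline s^{-1/2}$ to (4.3), which is admissible.

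The function $h-t\|\cdot\|_1$ is convex with gradient in $\Omega$. Lemma 1 therefore gives
$$h-t\|\cdot\|_1-C\le\bar f_t\le h+C\quad\text{on }\mathbb R^d. \tag{4.4}$$
In particular $|f_t-\psi|\le C$ on $Y_t$, and
$$|\Delta_t|\le a_0:=C\min(1/t,W).$$

Fix $t$. Let $H$ run over the powers of two in $[2tW;\frac12]$, if there are any, together with $H=1$. For $H<1$, let $U_H$ be the union of $N_H(b)$ $H$-cells covering $E_H$. Let $U_1=Y$. The sets
$$V_H=(Y\cap U_H)\setminus\bigcup_{H'<H}U_{H'}$$
form a partition of $Y$. We claim that
$$\nu(V_H\cap\{\Delta_t\ne0\})\le C\min(t,\ t^2W/H). \tag{4.5}$$

For $t<\frac12$, the function $\Delta_t$ vanishes outside $Z_t\cup Z_{2t}\cup(Y\setminus Y_{2t})$. Proposition 3 and Markov's inequality give the bound $Ct$, which is trivial for $t=\frac12$. The smallest $H$ is at most $4tW$, so (4.5) holds for it. For any other $H$, we have $Y_{2t}=Y$ and $V_H\cap E_{H/2}=\emptyset$. The second estimate of Proposition 3 then gives (4.5).

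**Step 3: approximation on $V_H$.** Let $0<a\le a_0$ and $\delta=ta$. Then $\delta\le CH$ for all the values of $H$ considered. Put
$$k=CBH\delta^{-d/2}.$$
We approximate $\psi$, $f_t$ and $f_{2t}$ within $\delta/3$, wherever they enter $\Delta_t$ on $V_H$, by maxima of at most $k$ affine functions.

If $H<1$, the functions $\bar\psi$, $\bar f_t$ and $\bar f_{2t}$ are within $2H$ of an affine function on the double of each $H$-cell. Dudley's theorem gives $CN_H(b)(H/\delta)^{d/2}\le k$ tangent functions in all. They are global minorants, so their maximum works on all the cells at once.

If $H=1$, we cover $Y_t$ by $C\Lambda^d$ boxes contained in $[-1/t;1/t]^d$, whose sides have the form $[-1;1]$ or $\pm[2^i;2^{i+1}]$ with $i\ge0$. On their doubles, $h$ is within $C$ of an affine function. So are $\bar\psi$ and $\bar f_t$, by (3.1) and (4.4). The same holds for $\bar f_{2t}$ and $Y_{2t}$, and Dudley's theorem applies again.

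The set $V_H$ also has complexity $k$. Indeed, $N_{H'}(b)\le CBH'\delta^{-d/2}$ for each $H'<1$, and the sum over $H'\le H$ is geometric.

Substituting these maxima in $\Delta_t$ gives a function $\hat\Delta$ within $a$ of $\Delta_t$ on $V_H$. Put
$$\Delta^a=\mathbf 1_{V_H}\operatorname{sgn}(\hat\Delta)\,(|\hat\Delta|-a)_+ .$$
This function is within $2a$ of $\mathbf 1_{V_H}\Delta_t$, and it vanishes wherever $\Delta_t$ does. For $a=a_0$ we simply take $\Delta^{a_0}=0$.

**Step 4: summation.** Let $a=a_0/2,a_0/4,\dots$, down to a value of order $\varepsilon$. The difference $\Delta^a-\Delta^{2a}$ is bounded by $6a$. For $r>0$, the sets $\{\pm(\Delta^a-\Delta^{2a})>r\}$ have complexity $Ck$ and are contained in the set of (4.5). Since $\gamma\le\frac12$,
$$\min(t,t^2W/H)^{1-\gamma}\le t^{1-2\gamma}(t^2W/H)^\gamma .$$
Integrating (4.2) over $r$, we obtain
$$\begin{aligned}\Big|\int(\Delta^a-\Delta^{2a})\,d(\nu_1-\nu_0)\Big|&\le C\underline s^{\,\gamma-1}\,\frac\delta t\;t^{1-2\gamma}\Big(\frac{t^2W}H\Big)^\gamma\big(BH\delta^{-d/2}\varepsilon\big)^\gamma\\&=C\underline s^{\,\gamma-1}\,\delta^{1-\gamma d/2}\,(W\varepsilon B)^\gamma .\end{aligned}$$
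Here $\delta\le C$ and $\gamma d\le2$. Each of $t$, $H$ and $a$ takes at most $C\Lambda$ values, and the last $a$ leaves an error $C\varepsilon$ for each pair $(t,H)$. This proves (4.3).

**Step 5: slicing.** Consider one of the functionals $\ell_{b,g}$ that make up $\lambda_\alpha$. If $b=0$, then $E_H$ is empty and $B=\Lambda^d$. Otherwise $g$ is constant. We then use (4.1) with $J=\lceil\varepsilon^{-4}\rceil$ and $g_j=\int_Fb_j$. Up to a constant, $w$ is the average of the functions associated with the pairs $(b_j,g_j)$. By Proposition 4, the average of the corresponding numbers $B$ is at most $C\Lambda^{d+1}$.

We have $\gamma(d+1)\le\frac52$. In both cases, (3.3), (4.3) and Jensen's inequality therefore give
$$\Big|\frac d{ds}\ell_{b,g}(\nu_s)\Big|\le C\underline s^{\,\gamma-1}\Lambda^{11/2}(R\varepsilon)^\gamma .$$
It remains to integrate over $s\in(0;1)$. $\square$

### 4.3 Rate of the plug-in estimator

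**Theorem 2.** *Let $d\ge2$ and $1<q<\infty$. For every multi-index $\alpha$ and all $n\ge2$,*
$$\sup_{\nu\in\mathcal Q_q}\mathbb E\|\lambda_\alpha(\nu_n)-\lambda_\alpha(\nu)\|\le Cn^{-1/\bar\kappa}(\log n)^6 .$$
*In particular, for $d\ge4$ and large $n$,*
$$c\,(n\log n)^{-1/\kappa}\le\inf_{\hat\theta}\sup_{\nu\in\mathcal Q_q}\mathbb E|\hat\theta-\theta(\nu)|\le Cn^{-1/\kappa}(\log n)^6 .$$

*Proof.* The formulas of complexity $k$ have at most $C^k$ shapes. For a given shape, the trace of the set on $2n$ fixed points is determined by the signs of at most $Cnk^C$ linear forms in the $(d+1)k$ coefficients. The number of traces is therefore at most $\Pi_k=(Cnk)^{Ck}$.

The relative deviation inequality of Vapnik and Chervonenkis [3, Theorem 5.1] states that, with probability at least $1-\beta$, all sets in such a class satisfy
$$|\nu_n(S)-\nu(S)|\le2\sqrt{(\nu+\nu_n)(S)\,\frac{\log(8\Pi_k/\beta)}n}.$$
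We take a union bound over $k\le n$, and put $\varepsilon=C(\log n)/n$. For $k>n$ the closeness inequality is trivial. Hence $\nu$ and $\nu_n$ are $\varepsilon$-close outside an event $\mathcal B$ of probability at most $n^{-q/(q-1)}$. We may assume that $n$ is large enough for $\varepsilon\le\frac12$.

Let $\sigma=\max\{1,(\int\|y\|^qd\nu_n)^{1/q}\}$, so that $\mathbb E\sigma^q\le2$. The images of $\nu$ and $\nu_n$ under $y\mapsto y/\sigma$ belong to $\mathcal Q_q$. Closeness is invariant under dilations, and $\lambda_\alpha$ is equivariant. Outside $\mathcal B$, Proposition 5 thus bounds the error by $C\sigma\varepsilon^{1/\bar\kappa}\Lambda^{11/2}$.

On $\mathcal B$ the error is at most $2\sigma$, because $|L_\alpha|\le1$. Hölder's inequality gives $\mathbb E[\sigma\mathbf 1_{\mathcal B}]\le2/n$. Since $\bar\kappa\ge2$, the first assertion follows. The second combines it with Theorem 1 and the inclusion $\mathcal P_q^\circ\subset\mathcal Q_q$. $\square$

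**Remark.** Two questions remain open. In dimension three, our lower and upper bounds do not match, and we do not know whether three moments suffice for the rate $n^{-1/2}$. For $q\le d$, we have no matching upper bound on the whole class $\mathcal P_q$, where (3.1) may fail. Theorem 1 is not affected by either restriction.

## A Proof of Proposition 4

In this appendix $\psi$ stands for $\bar\psi$, and $D(x,y)\ge0$ is defined accordingly on $\Omega\times\mathbb R^d$. This function $\psi$ is $C^1$, because $\varphi$ is strictly convex, and it satisfies $|\psi-h|\le C$. We use the convex bodies
$$M(y)=\{v:\psi(y+v)+\psi(y-v)-2\psi(y)\le H\},\qquad\Sigma(y)=\{x\in\Omega:D(x,y)\le3H\}.$$
The sets $M(y)$ are analogues of Macbeath regions. The idea of counting such regions by pairing them with polar bodies is due to Arya, da Fonseca and Mount [1].

For $y\in Y$ and $v\in M(y)$, the bound $|\psi-h|\le C$ gives $|v_i|\le|y_i|+C$. Hence $y+M(y)\subset Y^+:=[-CR;CR]^d$. Let $G_j$ be the set of $y\in Y^+$ such that $\Sigma(y)\cap F$ meets both $\operatorname{supp}b_j$ and $\operatorname{supp}(1-b_j)$.

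There are three steps.

- We bound $N_H(b_j)$ by an integral of $|\Sigma(y)|$ over $G_j$.
- We bound integrals of this kind by a geometric mean of two volumes.
- We average over $j$ and estimate these volumes.

### A.1 From cells to volumes

We prove that
$$N_H(b_j)\le CH^{-d}\int_{G_j}|\Sigma(y)|\,dy. \tag{A.1}$$

The function $D(x,\cdot)$ is nonnegative and has the same second differences as $\psi$. Therefore
$$D(x,y+v)\le2D(x,y)+H\quad\text{for }v\in M(y). \tag{A.2}$$
Taking $x=\nabla\psi(y)$ shows that $\psi$ is within $H$ of its tangent function on $y+M(y)$.

If $z\in y+\frac12M(y)$ and $v\in\frac12M(y)$, the second difference of $\psi$ at $z$ with step $v$ is thus at most $2H$. By convexity, $\frac14M(y)\subset M(z)$. If $z\in y+\frac18M(y)$, then $y\in z+\frac12M(z)$, and we get
$$\tfrac14M(y)\subset M(z)\subset4M(y). \tag{A.3}$$

Choose a maximal family of points $y^i$ in the set $E_H$ associated with $b_j$, such that the sets $y^i+\frac1{40}M(y^i)$ are disjoint. These sets lie in $G_j$ by (A.2). By (A.3), their number is at most $C\int_{G_j}|M(y)|^{-1}dy$.

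For any $y\in E_H$, the set $y+\frac1{40}M(y)$ meets one of them. Then $M(y)\subset16M(y^i)$ by (A.3), and so $y\in y^i+\frac12M(y^i)$. By John's theorem, this last set is covered by $C$ parallelepipeds whose doubles lie in $y^i+M(y^i)$. They are $H$-cells.

It remains to bound $|M(y)|$ from below. Suppose that $|(x-x')\cdot v|\le H$ for all $x,x'\in\Sigma(y)$, and put $x_s=\nabla\psi(y+sv)$ for $|s|\le1$. As long as $x_s\in\Sigma(y)$,
$$D(x_s,y)\le s\,(x_s-x_0)\cdot v\le H .$$
By continuity, $x_s$ never leaves $\Sigma(y)$. The second difference of $\psi$ at $y$ equals $\int_0^1(x_s-x_{-s})\cdot v\,ds\le H$, so $v\in M(y)$.

Thus $M(y)$ contains $H$ times the polar body of $\Sigma(y)-\Sigma(y)$. John's theorem gives $|M(y)|\ge cH^d/|\Sigma(y)|$, which proves (A.1).

### A.2 A bound by two volumes

Let $G\subset Y^+$ and $X\subset\Omega$ be measurable sets such that $\Sigma(y)\subset X$ for all $y\in G$. We prove that
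$$\int_G|\Sigma(y)|\,dy\le CH^{d/2}\sqrt{|X|\,|G|}. \tag{A.4}$$

The nonnegativity of $D$ gives
$$(x-\tilde x)\cdot(\tilde y-y)\le D(x,y)+D(\tilde x,\tilde y)\le6H\quad\text{for }x\in\Sigma(y),\ \tilde x\in\Sigma(\tilde y). \tag{A.5}$$
Let $x_y+B_y$ be the John ellipsoid of $\Sigma(y)$, with $B_y$ centered at the origin. Put
$$T=\{(x,y):y\in G,\ x\in x_y+\tfrac12B_y\},$$
and let $T_x$ and $T^y$ be its sections at fixed $x$ and at fixed $y$. The left-hand side of (A.4) is at most $C|T|$.

If $(x,y)$ and $(x,\tilde y)$ lie in $T$, then (A.5) gives $z\cdot(\tilde y-y)\le6H$ for all $z\in\frac12B_y$. So $T_x\subset y+12H\,B_y^\circ$, where $B_y^\circ$ is the polar ellipsoid. Hence $|T_x|\,|T^y|\le CH^d$ on $T$. By the Cauchy–Schwarz inequality,
$$|T|\le CH^{d/2}\iint_T\frac{dx\,dy}{\sqrt{|T_x|\,|T^y|}}\le CH^{d/2}\sqrt{|X|\,|G|}.$$

### A.3 Averaging over the slices

We sort the points $y\in Y^+$ with $\Sigma(y)\cap F\ne\emptyset$ into classes, according to the following data.

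- The number $p\in\{2^iH/R:i\ge0\}$ such that $p\le\max\{H/R,\ \max_{x\in\Sigma(y)}x_1\}<2p$.
- A coordinate in which $\Sigma(y)\cap F$ has the largest width $\omega(y)$. By symmetry, we treat the case of the second coordinate.
- The number $l\in\{2^i\sqrt{H/R}:i\ge0\}$ such that $l\le\max\{\sqrt{H/R},\ \omega(y)\}<2l$.
- For $i\ge3$, the power of two $r_i$ such that $r_i\le1+|y_i|<2r_i$.

There are at most $C\log^d(R/H)$ classes. Fix one of them, $G$. A point $y\in G$ belongs to $G_j$ for a proportion of the indices $j$ at most
$$\operatorname*{osc}_{\Sigma(y)\cap F}b+\frac2J\le Cl. \tag{A.6}$$

If $x\in\Sigma(y)$, then $(z-x)\cdot y\le C$ for all $z\in\Omega$, by (3.1). Hence $|y_i|\min(x_i,1-x_i)\le C$. All the sets $\Sigma(y)$ with $y\in G$ therefore lie in a set $X$ with
$$|X|\le Cp\prod_{i\ge3}r_i^{-1}.$$
We now show that
$$|G|\le C\,\frac Hp\cdot\frac H{l^2}\prod_{i\ge3}r_i. \tag{A.7}$$

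First, every section of $G$ in the direction $y_1$ has length at most $CH/p$. This is clear if $p=H/R$. Otherwise, let $y,\tilde y\in G$ differ only in their first coordinate, with $\tilde y_1>y_1$. Apply (A.5) with $x_1\ge p$ and $\tilde x\in F$. This gives $p(\tilde y_1-y_1)\le6H$.

Secondly, for fixed $y_3,\dots,y_d$, the values of $y_2$ that occur in $G$ form a set of measure at most $CH/l^2$. This is clear if $l=\sqrt{H/R}$. Otherwise, let $y,\tilde y$ be two such points of $G$ with $\tilde y_2-y_2\ge12H/l$. For $x\in\Sigma(y)\cap F$ and $\tilde x\in\Sigma(\tilde y)\cap F$, inequality (A.5) gives $\tilde x_2\ge x_2-l/2$. Since $\omega(y)\ge l$,
$$\min_{\Sigma(\tilde y)\cap F}x_2\ \ge\ \min_{\Sigma(y)\cap F}x_2+\frac l2 .$$
A family of values of $y_2$ separated by $12H/l$ thus has at most $1+2/l$ elements. This proves the second claim, and (A.7) follows by Fubini's theorem.

We obtain $|X|\,|G|\le CH^2/l^2$. By (A.1), (A.4) and (A.6), the class $G$ contributes at most
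$$CH^{-d}\cdot l\cdot H^{d/2}\cdot\frac Hl=CH^{1-d/2}$$
to $\frac1J\sum_jN_H(b_j)$. Summing over the classes proves Proposition 4. $\square$
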